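# On non-tilted ellipsoid methods for systems of linear inequalities

Claude

*Autonomous unpublished manuscript*

In 1982 Telgen proposed a method between the relaxation method and Khachiyan's method, which uses only non-tilted (axis-parallel) ellipsoids. He suggested that its performance depends on sparsity. We determine when such a method can be polynomial. We allow any sequence of enclosing non-tilted ellipsoids of non-increasing volume, treat the starting ellipsoid as part of the input, and count iterations in exact arithmetic until the centre is approximately feasible.

A zero pattern admits a polynomial bound for all coefficients if and only if its row–column graph is a forest. With two variables per inequality and integer coefficients bounded by a constant, an explicit method is polynomial, by Baker's theorem on linear forms in logarithms. The relaxation method is exponential on both classes. With unbounded coefficients, or with three variables per inequality and coefficients ±1, every non-tilted method is exponential in the worst case. Finally, the variant with deepest cuts and smallest ellipsoids is exponential on a fixed system in three variables, on which both parent methods are polynomial.

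## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [14] solves a system of linear inequalities by treating one violated constraint at a time. It stores little more than a point, but it may need exponentially many iterations [7,19]. Khachiyan's method [10] is polynomial, but it maintains an $n\times n$ matrix.

Telgen [19] viewed the relaxation method as an ellipsoid method restricted to spheres. At the end of his paper he suggested using ellipsoids with axes parallel to the coordinate axes, which take only $2n$ numbers to describe. A cut along a unit vector then gives Khachiyan's step, and a cut of a sphere along $(1,\dots,1)$ gives the relaxation step. From this he inferred that sparsity governs the performance. We know of no analysis of this proposal. We ask: *on which matrices can non-tilted ellipsoids give a polynomial method?*

The answer depends on the *balanced* rows: those in which, after scaling by the semi-axes, no coefficient exceeds the sum of the others in absolute value. An unbalanced row gives a decrease in volume. A central cut along a balanced row gives none, even if the row has only two nonzeros. We show that a polynomial method exists exactly when the nearly balanced rows are well conditioned in every scaling.

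After describing the methods in Section 2, we give an explicit algorithm and bound its number of iterations in Section 3. In Section 4 we prove a lower bound for all non-tilted methods, and obtain the criterion just stated. Section 5 applies it to sparse systems, and Section 6 treats the choice of the smallest ellipsoid.

## 2. Non-tilted ellipsoid methods

Consider the system
$$Ax\le b, \tag{2.1}$$
where $A$ is $m\times n$, $n\ge2$, with nonzero rows $A_i^{\mathrm T}$. Denote the Euclidean norm by $|\cdot|$ and the componentwise product by $\circ$. The non-tilted ellipsoid with centre $c$ and semi-axes $r>0$ is
$$E(c,r)=\Big\{x \;\Big|\; \sum_j (x_j-c_j)^2/r_j^2\le1\Big\}.$$

An instance consists of (2.1), an ellipsoid $E_0=E(x^0,r^0)$ containing a solution, and a tolerance $0<\epsilon\le1$. A point $x$ is an *$\epsilon$-solution* if
$$A_i^{\mathrm T}x-b_i\le\epsilon\,|r^0\circ A_i|\quad\text{for all } i.$$

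A *non-tilted method* constructs ellipsoids $E_k=E(x^k,r^k)$ until $x^k$ is an $\epsilon$-solution. In each iteration it selects a constraint $l$ violated by $x^k$, and any non-tilted $E_{k+1}$ with
$$E_{k+1}\supseteq E_k\cap\{x\mid A_l^{\mathrm T}x\le b_l\},\qquad \operatorname{vol}E_{k+1}\le\operatorname{vol}E_k. \tag{2.2}$$
These choices may depend on the whole instance. The relaxation method is included, by [19, Lemma 3.3].

Let $L$ be the length of the binary encoding of an integer matrix $A$, and put $\operatorname{spr}(r)=\max r_j/\min r_j$. A method is *polynomial* on a class of integer matrices if its number of iterations is bounded by a polynomial in $L$, $\log\operatorname{spr}(r^0)$ and $\log(1/\epsilon)$.

For $a\ne0$, with $p$ an index maximizing $|a_p|$, define the *imbalance*
$$\eta(a)=\max\Big\{0,\;1-\sum_{j\ne p}|a_j|/|a_p|\Big\}. \tag{2.3}$$
The vector $a$ is *balanced* if $\eta(a)=0$. Put $u_i=r\circ A_i/|r\circ A_i|$. Row $i$ is *$\delta$-balanced at $r$* if $\eta(u_i)\le\delta$.

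For a nonempty set $J$ of rows, let $\mu(J,r)$ be the distance from $0$ to the convex hull of the $u_i$, $i\in J$. Define
$$h(A,r,\delta)=\max_J\ 1/\mu(J,r), \tag{2.4}$$
where $J$ ranges over the linearly independent sets of rows that are $\delta$-balanced at $r$. If there are none, put $h=1$. This is a Hoffman constant of the nearly balanced rows [9,15].

We use two elementary facts. If $u_i^{\mathrm T}x\ge1$ for all $i\in J$, then $\mu\ge1/|x|$. If $v$ is the point of the convex hull nearest to $0$, then $u_i^{\mathrm T}v\ge\mu^2$ for all $i\in J$.

By translating, scaling the variables and scaling the rows, we may always assume that $E_0$ is the unit ball and that $|A_i|=1$. We call this the *normal form*.

Several earlier ideas are used below. Goffin [8] interpreted the ellipsoid method as a search for a metric in which relaxation is fast. Betke [3] and Dunagan and Vempala [6] alternate simple steps with rescalings, using general linear transformations. Kunstner et al. [11] use axis-parallel ellipsoids in a cutting plane search for step sizes, with the centre fixed at the origin.

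Balanced vectors were studied by Delorme and Poljak [5]; they are the null vectors of correlation matrices. Saunderson et al. [17] relate this to diagonal quadratic forms on a hyperplane. That duality underlies Lemmas 3.1 and 4.1.

Maurras, Truemper and Akgül [12] obtained polynomial relaxation algorithms for a class that includes the totally unimodular matrices. Systems with two variables per inequality have strongly polynomial algorithms of a different kind [13].

## 3. Convergence

First we show how to use an unbalanced cut. Let $a$ be scaled so that $\max_j|a_j|=|a_p|=1$, and suppose $\eta=\eta(a)>0$. Put
$$t=\frac{\eta}{8n},\qquad w_p=1,\qquad w_j=-(1-\eta)|a_j|\ \ (j\ne p),\qquad d_j=1+tw_j,$$
$$\rho=1+t^2\sum_j\frac{a_j^2}{d_j},\qquad \bar c_j=-\frac{ta_j}{d_j},\qquad \bar r_j=\sqrt{\rho/d_j}. \tag{3.1}$$

**Lemma 3.1.** *The ellipsoid $E(\bar c,\bar r)$ contains the half-ball $\{x\mid |x|\le1,\ a^{\mathrm T}x\le0\}$, and $\prod_j\bar r_j\le\exp(-\eta^2/(32n))$.*

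**Proof.** Let $x$ be in the half-ball and put $v=\sum_{j\ne p}a_jx_j$. Since $\sum_{j\neq p}|a_j|=1-\eta$, the Cauchy–Schwarz inequality gives $v^2\le(1-\eta)\sum_{j\ne p}|a_j|x_j^2$. Also $|a_px_p-v|\le|a|\le2$. Therefore
$$\sum_jw_jx_j^2\le x_p^2-v^2=(a^{\mathrm T}x)(a_px_p-v)\le-2a^{\mathrm T}x.$$
Add $t$ times this inequality to $|x|^2\le1$ and complete the squares. The result is $\sum_jd_j(x_j-\bar c_j)^2\le\rho$, which proves the inclusion.

We have $d_j\ge\frac12$, $\sum a_j^2/d_j\le3$, $\sum w_j^2\le2$ and $\sum w_j=1-(1-\eta)^2\ge\eta$. Using $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, we get
$$2\sum_j\log\bar r_j=n\log\rho-\sum_j\log d_j\le(3n+2)t^2-\eta t\le4nt^2-\eta t=-\frac{\eta^2}{16n}.\qquad\square$$

This suggests the following *threshold method*, with a parameter $0<\delta<1$.

*Initialize:* Set $b_i'=b_i+\frac12\epsilon|r^0\circ A_i|$ and $k=0$.

*Step 1:* If $x^k$ is an $\epsilon$-solution, stop.

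*Step 2:* Select $l$ to maximize $\alpha=(A_l^{\mathrm T}x^k-b_l')/|r^k\circ A_l|$, and compute $u_l$ at $r^k$.

*Step 3:* If $\eta(u_l)\le\delta$, make a *relaxation step*:
$$x^{k+1}=x^k-\alpha\,r^k\circ u_l,\qquad r^{k+1}=r^k.$$
Otherwise apply (3.1) to the appropriate positive multiple of $u_l$ and make an *ellipsoid step*:
$$x^{k+1}=x^k+r^k\circ\bar c,\qquad r^{k+1}=r^k\circ\bar r.$$
Increase $k$ by one and return to Step 1.

A relaxation step projects $x^k$ onto the half-space $A_l^{\mathrm T}x\le b'_l$ in the metric of $E_k$. It therefore brings the centre closer to every point of that half-space. Thus both steps satisfy (2.2), even with $b'$ in place of $b$. An iteration takes one pass through the data and $O(n)$ working storage.

We need Hoffman's bound in the following standard form.

**Lemma 3.2.** *Let $P=\{x\mid u_i^{\mathrm T}x\le\beta_i,\ i\in F\}$ be nonempty, and suppose $\mu(J,r)\ge1/h$ for all linearly independent $J\subseteq F$. If $x$ has maximum violation $\alpha>0$, then its distance $D$ to $P$ satisfies $\alpha\le D\le h\alpha$.*

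**Proof.** The first inequality is clear. Let $y$ be the point of $P$ nearest to $x$. Then $x-y=\sum_J\lambda_iu_i$ with $\lambda\ge0$, where $J$ is a linearly independent set of constraints active at $y$. Hence $D^2\le\alpha\sum\lambda_i$ and $D\ge h^{-1}\sum\lambda_i$. $\square$

**Theorem 3.3.** *Suppose $h(A,r,\delta)\le h$ for all $r$ with $\operatorname{spr}(r)\le(4/\epsilon)^n\operatorname{spr}(r^0)$. Then the threshold method stops within*
$$O\big(n^3h^2\delta^{-2}\log^2(4/\epsilon)\big)$$
*iterations.*

**Proof.** Use the normal form, and put $\Lambda=\log(4/\epsilon)$. Let $x^*\in E_0$ be a solution. The ball $B$ with centre $(1-\epsilon/4)x^*$ and radius $\epsilon/4$ lies in $E_0$ and satisfies $Ax\le b'$. Hence $B\subseteq E_k$ for all $k$. By Lemma 3.1 there are at most $32n^2\delta^{-2}\Lambda$ ellipsoid steps.

From $B\subseteq E_k$ and $\prod_jr_j^k\le1$ we get
$$\epsilon/4\le r_j^k\le(4/\epsilon)^{n-1}.$$
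So the hypothesis applies to every $r^k$. Moreover, whenever the method does not stop, $\alpha\ge(\epsilon/4)^n$ in Step 2.

Consider a run of $N$ consecutive relaxation steps. The semi-axes $r$ are constant during the run. Let $F$ be the set of rows that are $\delta$-balanced at $r$. Let $D_k$ be the distance, in the metric of $E_k$, from $x^k$ to $\{x\mid A_i^{\mathrm T}x\le b'_i,\ i\in F\}$. Since $B\subseteq E_k$, we have $D_k\le1$. The selected constraint is the most violated one in $F$, so Lemma 3.2 gives
$$D_{k+1}^2\le D_k^2-\alpha^2\le(1-h^{-2})D_k^2.$$
At the last step of the run $D_k\ge\alpha\ge(\epsilon/4)^n$. Thus $N\le1+2nh^2\Lambda$. Multiplying by the number of runs proves the theorem. $\square$

For integer data $(A,b)$ of length $L'$, the method also decides feasibility. By [19, Lemmas 3.1 and 3.2] we may start from a ball of radius $2^{O(L')}$ with $\epsilon=2^{-O(L')}$. The system is then feasible if and only if the method stops within the bound.

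## 4. Worst-case behaviour

To treat all non-tilted methods at once we need something that no balanced cut can destroy. For $y\in\mathbb R^n$ and $\sigma>0$ in $\mathbb R^n$, say that $E(c,r)$ *holds* $(y,\sigma)$ if
$$\sum_j\frac{(y_j-c_j)^2+\sigma_j^2}{r_j^2}\le1. \tag{4.1}$$
This property is preserved when $\sigma$ is decreased. By the inequality of the arithmetic and geometric means, it implies
$$\prod_j n\big((y_j-c_j)^2+\sigma_j^2\big)\le\prod_jr_j^2. \tag{4.2}$$

We use the S-lemma [16]. Let $q,q'$ be quadratic functions on an affine space, with $q$ negative somewhere. If $q\le0$ implies $q'\le0$, then $q'\le\lambda q$ on that space for some $\lambda\ge0$.

**Lemma 4.1.** *Let $E,E'$ be non-tilted ellipsoids with $E'\supseteq E\cap\{x\mid a^{\mathrm T}x\le\beta\}$. If $E$ holds $(y,\sigma)$, $a^{\mathrm T}y\le\beta$, and $\sigma\circ a$ is balanced, then $E'$ holds $(y,\sigma)$.*

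**Proof.** The numbers $|a_j|\sigma_j$ are the side lengths of a closed plane polygon, possibly degenerate. So there are angles $\phi_j$ with
$$\sum_j a_j\sigma_j\cos\phi_j=\sum_j a_j\sigma_j\sin\phi_j=0.$$
The four points
$$y\pm\sqrt2\,(\sigma_j\cos\phi_j)_j,\qquad y\pm\sqrt2\,(\sigma_j\sin\phi_j)_j$$
lie in the hyperplane $\Pi=\{x\mid a^{\mathrm T}x=a^{\mathrm T}y\}$. For any $c_j$, the average of $(x_j-c_j)^2$ over these points is $(y_j-c_j)^2+\sigma_j^2$.

Let $q(x)=\sum_j(x_j-c_j)^2/r_j^2-1$ define $E$, and let $q'$ define $E'$ in the same way. Then $q(y)<0$ and $E\cap\Pi\subseteq E'$. So $q'\le\lambda q$ on $\Pi$ for some $\lambda\geq0$. Averaging over the four points gives (4.1) for $E'$. $\square$

Write $e=n^{-1/2}(1,\dots,1)$. The unit ball holds $(0,e)$. By Lemma 4.1 and (4.2), no smaller non-tilted ellipsoid contains a half of it with a balanced normal. Together with Lemma 3.1, this shows that *a central cut allows a decrease in volume if and only if its scaled normal is unbalanced*.

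Next we show that shallow, nearly balanced cuts can move the centre only slowly.

**Lemma 4.2.** *Consider any non-tilted method, in normal form, and let $0\le\delta<1$, $\beta\ge0$. Suppose that in the first $k$ iterations it selects only rows that are $\delta$-balanced at $r^0$ and have $b_l\ge-\beta$. Put $t=k(6\beta\sqrt n+2\delta)$. If $t\le1/(2n)$, then $|x^k|^2\le2t$.*

**Proof.** We may assume $k\ge1$, so that $\tau=\beta\sqrt n\le1$.

Let $E(c,r)$ be any ellipsoid with $\prod r_j\le1$. Write $\|x\|^2=\sum x_j^2/r_j^2$ and $\omega=\|e\|$. Then $\omega\ge1$ by the inequality of the means. If $|v|\le\beta$, then $\|v\|\le\beta/\min r_j\le\tau\omega$. If also $\|y-c\|\le1$, then
$$\|y+v-c\|^2\le\|y-c\|^2+2\tau\omega+\tau^2\omega^2\le\|y-c\|^2+3\tau\omega^2.$$
This gives a *shift rule*: if the ellipsoid holds $(y,\sqrt S\,e)$ with $S>3\tau$, then it holds $(y+v,\sqrt{S-3\tau}\,e)$.

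Suppose $E_i$ holds $(0,\sqrt S\,e)$ with $6\tau+2\delta<S\le1$, and row $a=A_l$ is selected. The point $y=-\beta a$ satisfies this constraint. By the shift rule, $E_i$ holds $(y,\sqrt{S-3\tau}\,e)$.

Let $p$ maximize $|a_p|$. Obtain $\sigma$ from $\sqrt{S-3\tau}\,e$ by multiplying coordinate $p$ by $1-\eta(a)$. Then $\sigma\circ a$ is balanced and $E_i$ holds $(y,\sigma)$. By Lemma 4.1, so does $E_{i+1}$. Since $\sigma\ge(1-\delta)\sqrt{S-3\tau}\,e$, it follows that $E_{i+1}$ holds $(y,\sqrt{S-3\tau-2\delta}\,e)$. Shifting back, $E_{i+1}$ holds $(0,\sqrt{S-6\tau-2\delta}\,e)$.

By induction $E_k$ holds $(0,\sqrt S\,e)$ with $S=1-t$. Now (4.2) yields
$$S^n+nS^{n-1}|x^k|^2\le\prod_j\big(S+n(x_j^k)^2\big)\le1.$$
Since $S^{n-1}\ge S^n\ge1-nt\ge\frac12$, we obtain $|x^k|^2\le2t$. $\square$

**Theorem 4.3.** *Let $0<\delta<1$. Let $J$ be a set of rows that are $\delta$-balanced at $r$, with $0<\mu=\mu(J,r)\le\delta$. Then there is a right-hand side $b$ such that $E_0=E(0,r)$ contains a solution, and every non-tilted method needs more than*
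$$1/(64\,n^{3/2}\delta)$$
*iterations to reach a $(\mu/4)$-solution.*

**Proof.** In normal form, choose any $b_i\in[-\mu,-\frac34\mu]$ for $i\in J$, and any $b_i\ge1$ for $i\notin J$. Let $v$ be the point nearest to $0$ in the convex hull of the rows of $J$. Then $-v/\mu$ is a solution in $E_0$. Every $(\mu/4)$-solution $x$ satisfies $v^{\mathrm T}x\le-\mu/2$, and hence $|x|\ge\frac12$.

While the centre stays in the unit ball, only rows of $J$ can be selected. For $k\le1/(64n^{3/2}\delta)$, apply Lemma 4.2 inductively with $\beta=\mu$. We have $t\le8k\delta\sqrt n\le1/(8n)$, so $|x^k|^2\le1/(4n)<\frac14$. $\square$

The freedom in the choice of $b$ allows us to take it rational, with length polynomial in $L$ and $\log(1/\mu)$, whenever $E_0$ is the unit ball.

At this point we can characterize polynomiality. Let $\kappa(A,r)$ be the least integer $K\ge2$ with $h(A,r,1/K)\le K$. It exists because $h$ is bounded and nondecreasing in $\delta$.

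**Theorem 4.4.** *Some non-tilted method is polynomial on a class of integer matrices if and only if, on that class, $\kappa(A,r)$ is bounded by a polynomial in $L$ and $\log\operatorname{spr}(r)$. In that case the threshold method, with a suitable $\delta$, is polynomial.*

**Proof.** Suppose $\kappa\le f(L,\log\operatorname{spr}(r))$ for a polynomial $f$, which we may take nondecreasing. Put
$$K=\big\lceil f\big(L,\ \log\operatorname{spr}(r^0)+n\log(4/\epsilon)\big)\big\rceil.$$
Then Theorem 3.3 applies with $\delta=1/K$ and $h=K$.

Conversely, suppose $K=\kappa(A,r)-1\ge2$. There is a linearly independent set $J$ of $(1/K)$-balanced rows with $0<\mu<1/K$. By Cramer's rule, the equations $A_i^{\mathrm T}x=1$, $i\in J$, have a solution with $|x|\le2^{O(L)}$. The vector $(x_j/r_j)_j$ then shows that $\mu\ge2^{-O(L)}/\operatorname{spr}(r)$.

So Theorem 4.3 gives an instance with $\log(1/\epsilon)=O(L+\log\operatorname{spr}(r))$ on which every method needs more than $K/(64n^{3/2})$ iterations. A polynomial bound on the iterations therefore bounds $\kappa$. $\square$

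## 5. Sparsity

The *graph* of a set of rows is the bipartite graph joining each row to the variables that occur in it. In all upper bounds of this section we take $\delta=1/(2n)$.

If a unit vector $u$ has $\eta(u)\le\delta$, then for each $p$
$$W=\sum_{j\ne p}|u_j|\ \ge\ \max\{(1-\delta)|u_p|,\ \tfrac13\}. \tag{5.1}$$
The first bound follows from (2.3). The second follows from $1\le W+|u_p|\le3W$.

**Lemma 5.1.** *Let $J$ be a set of rows that are $1/(2n)$-balanced at $r$ and whose graph is a tree. Given any value $\xi$ for one of its variables, the equations $u_i^{\mathrm T}x=1$, $i\in J$, have a solution with all $|x_j|\le2|\xi|+6n$.*

**Proof.** Root the tree at the given variable and treat the rows from the root downwards. Let the row $u$ have parent variable $p$, and define $W$ as in (5.1). Give each other variable $j$ of this row the value
$$x_j=\operatorname{sign}(u_j)\,(1-u_px_p)/W.$$
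Then $u^{\mathrm T}x=1$ and $|x_j|\le3+|x_p|/(1-\delta)$. A path from the root meets fewer than $n$ rows, and $(1-\delta)^{-n}\le2$. $\square$

**Theorem 5.2.** (i) *If the graph of $A$ is a forest, the threshold method stops within $O(n^8\log^2(4/\epsilon))$ iterations. This remains true if multiples of rows are added, as happens with equations.*

(ii) *Suppose the graph of a zero pattern contains a cycle, and let $N>\sqrt n$ be an integer. There is an integer matrix with this pattern and entries at most $N+1$ in absolute value, and an instance with $E_0$ the unit ball and $\epsilon\ge1/(4n(N+1))$, on which every non-tilted method needs more than $N/(64n^2)$ iterations.*

*Thus a zero pattern admits a polynomial non-tilted method if and only if its graph is a forest.*

**Proof.** (i) The graph of any linearly independent set of rows is a forest. Lemma 5.1 with $\xi=0$ gives $h(A,r,\delta)\le6n^{3/2}$ for all $r$. Apply Theorem 3.3.

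(ii) Let the cycle consist of the rows $J=\{i_1,\dots,i_q\}$ and the variables $j_1,\dots,j_q$, where row $i_t$ contains $j_t$ and $j_{t+1}$ (indices modulo $q$). Put $a_{i_tj_t}=N+1$ and $a_{i_tj_{t+1}}=-N$, and let all other nonzeros equal $1$.

At $r=(1,\dots,1)$ the rows of $J$ have imbalance at most $1/(N+1)$. Each has norm at least $N$, while their sum has entries between $0$ and $q$. Hence $\mu\le\sqrt n/N$. Each also has entry sum at least $1$ and norm at most $\sqrt n(N+1)$. Hence $\mu\ge1/(n(N+1))$. Apply Theorem 4.3 with $\delta=\sqrt n/N$. For a fixed pattern $L=O(\log N)$, so the bound is exponential. $\square$

In particular, two inequalities in two variables can already require exponentially many iterations.

Now suppose that every row has at most two nonzeros. Take a cycle, labelled as above. Following Shostak [18], call it a *loop* if the two entries of the cycle in each column have opposite signs. The *gain* of a loop is
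$$g=\prod_t\frac{|a_{i_tj_t}|}{|a_{i_tj_{t+1}}|}=\prod_t\Big(-\frac{a_{i_tj_t}}{a_{i_tj_{t+1}}}\Big).$$
It does not change when rows or variables are scaled. Let $\gamma$ be the minimum of $1$ and the numbers $|1-g|$, taken over all loops with $g\ne1$, in both directions.

**Theorem 5.3.** *Let $A$ have at most two nonzeros per row.*

(i) *The threshold method stops within $O(n^8\gamma^{-2}\log^2(4/\epsilon))$ iterations.*

(ii) *If $\gamma\le1/(2n)$, there is an instance with matrix $A$ and $\epsilon=\Omega(\gamma n^{-3/2})$ on which every non-tilted method needs more than $1/(64n^{3/2}\gamma)$ iterations. For integer $A$, this instance has $\log\operatorname{spr}(r^0)=O(L)$.*

**Proof.** (i) Let $J$ be a linearly independent set of rows that are $\delta$-balanced at $r$. Each has exactly two nonzeros, and by (5.1) both entries of $u_i$ are at least $\frac13$ in absolute value. We construct $x$ with $u_i^{\mathrm T}x\ge1$ on $J$ and all $|x_j|=O(n/\gamma)$. This gives $h=O(n^{3/2}/\gamma)$, and Theorem 3.3 applies.

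A component of the graph of $J$ has no more rows than variables. So it is a tree, or a cycle with trees attached. By Lemma 5.1 it suffices to assign values on the cycle.

Suppose the cycle is not a loop. Then its two entries in some column, say $j_1$, have the same sign. Apply Lemma 5.1 with $\xi=0$ to the path $j_2,\dots,j_q$, and give $x_{j_1}$ the value $21n$ with that sign. Both rows containing $j_1$ then have $u_i^{\mathrm T}x\ge7n-6n\ge1$.

Suppose the cycle is a loop. Let $x'$ solve $u_{i_t}^{\mathrm T}x'=1$ for $t<q$, with $x'_{j_1}=0$ and entries at most $6n$ in absolute value. Let $z$ solve the corresponding homogeneous equations with $z_{j_1}=1$. By (5.1) its entries are at most $2$ in absolute value. For the last row $u=u_{i_q}$ we have
$$u^{\mathrm T}z=u_{j_1}(1-g),$$
and $g\ne1$ by linear independence. Hence $x=x'+\xi z$ satisfies $u^{\mathrm T}x=1$ for some $\xi$ with $|\xi|\le3(1+6n)/\gamma$.

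(ii) Let $J$ be a loop with $|1-g|=\gamma$. Its rows are linearly independent. Put $r_{j_1}=1$ and
$$r_{j_{t+1}}=r_{j_t}\,|a_{i_tj_t}/a_{i_tj_{t+1}}|\qquad(t<q),$$
and put $r_j=1$ for the other variables.

The first $q-1$ vectors $u_{i_t}$ have entries $\pm1/\sqrt2$. The entries of the last are in the ratio $1:g$ in absolute value. So all these rows are $\gamma$-balanced. In their sum the entries cancel except in columns $j_1$ and $j_q$. The norm of the sum is the distance between the unit vectors along $(1,1)$ and $(1,g)$, which is at most $\gamma$. Thus $\mu\le\gamma$, while the proof of (i) gives $\mu=\Omega(\gamma n^{-3/2})$. Apply Theorem 4.3 with $\delta=\gamma$. $\square$

For bounded coefficients, estimating $\gamma$ is a problem of number theory. We use the theorem of Baker and Feldman [2, Theorem 3.1]. For distinct primes $p_1,\dots,p_s$ there is a constant $C$ such that
$$|\beta_1\log p_1+\dots+\beta_s\log p_s|\ge B^{-C} \tag{5.2}$$
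whenever $B\ge2$ and the $\beta_i$ are integers, not all zero, with $|\beta_i|\le B$.

**Theorem 5.4.** *Fix $M\ge2$, and let $s$ be the number of primes not exceeding $M$. Consider integer matrices with at most two nonzeros per row and all $|a_{ij}|\le M$.*

(i) *The threshold method stops within $O(n^{C(M)}\log^2(4/\epsilon))$ iterations, where $C(M)$ depends only on $M$.*

(ii) *If $M\ge5$, then for all large $n$ there are instances with $m=n$, $\log\operatorname{spr}(r^0)=O(n)$ and $\log(1/\epsilon)=O(\log n)$, on which every non-tilted method needs $\Omega(n^{s-5/2})$ iterations.*

*The implied constants depend on $M$.*

**Proof.** (i) Every gain has the form $\prod p_i^{\beta_i}$ with $p_i\le M$ and $|\beta_i|\le n\log_2M$. By (5.2), $1/\gamma$ is bounded by a polynomial in $n$. Apply Theorem 5.3(i).

(ii) Let $B=\lfloor n/s\rfloor$. The $(B+1)^s$ numbers $\sum\beta_i\log p_i$ with integers $0\le\beta_i\le B$ are distinct and lie in $[0,n\log M]$. So two of them differ by $O(n^{1-s})$. This gives a product $g\ne1$ of $n$ factors, each equal to $1$, $p_i$ or $1/p_i$, with $|1-g|=O(n^{1-s})$.

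Form a loop on $n$ variables with one row for each factor, namely $x_t-x_{t+1}$, $p_ix_t-x_{t+1}$ or $x_t-p_ix_{t+1}$. Its gain is $g$, so $\gamma=O(n^{1-s})$. Apply Theorem 5.3(ii). The semi-axes used there lie between $M^{-n}$ and $M^n$, and $1/\gamma$ is polynomially bounded by (i). $\square$

So the degree of the polynomial must grow with $M$. Nor can a result like (5.2) be avoided. If some method is polynomial on this class, then Theorem 5.3(ii), applied to loops of the above kind, bounds $1/\gamma$ by a polynomial in $n$. This is (5.2) again.

The relaxation method is exponential on both of our polynomial classes. As an example, start at the origin with the system
$$x_1\ge1,\qquad x_{j+1}\ge2x_j\quad(j=1,\dots,n-1).$$
For any relaxation parameter $0<\lambda\le2$, a step is a nonexpansive map that moves the origin by at most $2$. Hence $|x^k|\le2k$. A point violating no constraint by more than $\frac14$ has $x_n\ge2^{n-2}$. So at least $2^{n-3}$ iterations are required.

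With a third variable per inequality, bounded coefficients no longer help.

**Theorem 5.5.** *For $n\ge4$ there are instances with an $n\times n$ matrix of entries $0,\pm1$, at most three nonzeros per row, $E_0$ the unit ball and $\epsilon=2^{-O(n)}$, on which every non-tilted method needs $2^{\Omega(n)}$ iterations.*

**Proof.** Let $J$ consist of the rows
$$x_1+x_2,\qquad x_2-x_1,\qquad x_j-x_{j-1}-x_{j-2}\quad(j=3,\dots,n).$$
All are balanced at $r=(1,\dots,1)$. Setting them all equal to $1$ gives a solution with $|x_j|\le2^j$, so $\mu\ge2^{-O(n)}$.

There is a unit vector $x$ on which each of these forms is at least $\mu$. Then $x_2\ge\mu$, $x_3\ge\mu$ and $x_j\ge x_{j-1}+x_{j-2}$. Thus $1\ge x_n\ge F_{n-1}\mu$, where $F_j$ denotes the Fibonacci numbers. Apply Theorem 4.3 with $\delta=\mu$. $\square$

## 6. Taking the smallest ellipsoid

The most obvious non-tilted method selects the deepest cut, that is, the most violated constraint in the metric of $E_k$. It then takes a non-tilted ellipsoid of least volume. One might expect it to be at least as fast as the relaxation method. Consider, however, the system
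$$0\le x_3\le10,\qquad x_1+x_2\ge0,\qquad x_1+x_2+x_3\le2, \tag{6.1}$$
whose matrix is totally unimodular. For odd $K\ge3$, put $R=15+9\cdot2^K$, and let $E_0$ be the ball with radius $R$ and centre $(0,0,10-R/3)$.

The solutions in $E_0$ include the ball of radius $\frac13$ around $(\frac14,\frac14,\frac12)$. So Khachiyan's method finds a solution in $O(K)$ iterations. By Lemma 3.2, the relaxation method with $\lambda=1$ and the most violated constraint reduces all violations below $1$ in $O(K)$ iterations.

**Theorem 6.1.** *Apply to (6.1), from this $E_0$, the method with deepest cuts and non-tilted ellipsoids of least volume. For every $k\le K+2^{K-12}$, the centre $x^k$ violates some constraint by at least $1$.*

**Proof.** For a cut of depth $\alpha$ on $x_3$, the unique smallest enclosing ellipsoid is itself non-tilted, and is given by the deep cut formulas [4]. With $n=3$, the semi-axis $r_3$ is multiplied by $\frac34(1-\alpha)$, and the other two by $\sqrt{9(1-\alpha^2)/8}$. The new centre lies on the feasible side of the cutting plane, at a distance equal to one third of the new $r_3$.

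Put $s_k=15+9\cdot2^{K-k}$. We claim that for $k\le K$
$$r_3^k=s_k,\qquad r_1^k=r_2^k\ge R,\qquad x_1^k=x_2^k=0,$$
with $x_3^k=10-s_k/3$ for even $k$ and $x_3^k=s_k/3$ for odd $k$.

This is true for $k=0$. Suppose it holds for some $k<K$. Then a bound on $x_3$ is violated by $s_k/3-10\ge1$, so its depth is $\alpha=\frac13-10/s_k$. For even $k$ no other constraint is violated. For odd $k$ we have $51\le s_k\le\frac35R$. The only other violated constraint is then the last one, with depth at most
$$\frac{s_k/3}{\sqrt{2R^2+s_k^2}}\le\frac1{\sqrt{59}}<\frac7{51}\le\alpha.$$
So the bound on $x_3$ is selected. The new $r_3$ is $s_k/2+15/2=s_{k+1}$, and the other semi-axes do not decrease, because $\alpha<\frac13$. This proves the claim.

Thus $E_K$ has centre $(0,0,8)$ and semi-axes $(R',R',24)$ with $R'\ge R$. The last two constraints of (6.1) are balanced at these semi-axes, and have depth at most $6/(\sqrt2R)\le2^{-K}$.

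Apply Lemma 4.2 with $E_K$ as the starting ellipsoid, $\delta=0$ and $\beta=2^{-K}$. During at most $2^{K-12}$ further iterations we have $t\le6\sqrt3\cdot2^{-12}<1/288$. By induction, $|x_3-8|\le24\sqrt{2t}<2$, so the bounds on $x_3$ are never selected. The violations of the last two constraints add up to $x_3-2>4$. $\square$

## 7. Conclusion

Sparsity does govern the performance of non-tilted ellipsoids, but through cycles rather than through the number of nonzeros. On a forest the rows may be arbitrarily long. A single cycle with free coefficients defeats every method. For two variables per inequality, the complexity is fixed, up to a polynomial, by how close the gain of a loop can come to $1$ without being equal to it.

Some limits of these results should be noted. The lower bounds for all methods use a starting ellipsoid whose size is comparable to the distance to the solutions, and in Theorems 5.3 and 5.4 it need not be a ball. They also rely on the volume condition in (2.2). The upper bounds are for exact arithmetic; we have not analysed rounding. Finally, we do not know whether the method of Section 6 is polynomial on the classes of Theorems 5.2(i) and 5.4.
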